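# A Counting Proof for the Identification of Conjunctive Subconcepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the sampling of feasible program paths, this paper revisits the error bound for the Divide algorithm of Baskiotis, Sebag and Gaudel. Their probabilistic model is kept: a subconcept has $m$ representatives, and each of the $N$ other examples is wrongly linked to each representative independently with probability $q<1$. A single union bound shows that the probability of an error at step $i$, given no earlier error, is at most $K\,i\,q^iF^{-(m-i)}$ for every $1<F<1/q$. The constant $K$ depends on $N$ but not on $m$ or $i$. No concentration inequality is used. The factor $i$ and the dependence on $N$ do not appear in the original statement, and examples show that neither can be removed.

## 1 Introduction

Statistical structural testing builds test cases from paths drawn at random in the control flow graph of a program [1]. Since most such paths may be infeasible, learning methods have been developed to steer the sampling [2, 3]. The method of [4] first groups the known feasible paths into conjunctive subconcepts, using a greedy clique search called Divide.

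This paper is concerned with the main theoretical result of [4], the second proposition of its section 3.3. It asserts that the probability of an error at step $i$ decays exponentially in $m-i$ and is linear in $q^i$. The argument given there treats the first step, through a Hoeffding bound and the estimation of a series, and extends the conclusion to later steps by analogy.

The proof below treats all steps at once and rests on one observation: a wrongly selected example must make up for each link it lacks with one wrong candidate. The statement in [4] leaves its constants unspecified, and it is false if they are read as uniform in the step and in the number of examples. What is proved here is the claimed decay, for every $q<1$ and at a faster rate, with the two dependencies that cannot be avoided.

Section 2 sets out the algorithm and the model. Section 3 gives the proof, and section 4 tests the bound against artificial problems. Related work is discussed last.

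## 2 Position of the problem

The feasible paths form a union of conjunctive subconcepts. Two feasible paths are compared by sampling paths in their least general generalization, and they are *linked* when every sample is feasible. Two paths of the same subconcept are always linked, since that subconcept contains their least general generalization. A path is said to *miss* the other paths to which it is not linked.

Let $s$ be one of $n$ feasible training paths, and let $C$ be its subconcept. The $m>1$ training paths in $C$ are the *representatives*. The other $N=n-m$ are *spurious*. Assume $N\ge1$, since otherwise no error is possible.

**Definition:** *Link model.*
The representatives are pairwise linked. Each pair made of a representative and a spurious example is linked with probability $q\in(0,1)$, independently of the other such pairs. Links between spurious examples are arbitrary.

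This is the model used in the proof in [4], and it is assumed in every proposition below. It presupposes that no spurious example shares a subconcept with a representative (see section 4.3).

Divide starts from $\widehat C_s=\{s\}$. At each step it forms the set $H_s$ of examples outside $\widehat C_s$ that are linked to all of $\widehat C_s$. It halts if $H_s$ is empty. Otherwise it adds to $\widehat C_s$ an example of maximal degree within $H_s$, with ties broken by any rule. Steps are numbered so that $|\widehat C_s|=i$ when step $i$ begins. An *error* is the selection of a spurious example.

**Definition:** *Error probability.*
For $1\le i\le m$,

$$P_i=Pr(\text{error at step } i\mid \text{no error before step } i).$$

The probability is taken over the links and the tie-breaking, so $P_i$ is the quantity written $E[P_{Err,i}]$ in [4]. Throughout, $k=m-i$.

## 3 Overview

This section proves the bound, then reads off its behaviour for large training sets and for some variants of the problem.

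### 3.1 Paying for missing links

**Proposition 1:** *Identifying a conjunctive subconcept.*
In the link model, for every tie-breaking rule,

$$P_i\le \frac{N\,(k+2)^N}{(1-q)^N}\; i\,q^i\,q^{k-1}\quad(1\le i<m),\qquad\quad P_m\le\frac{N\,q^m}{(1-q)^N}.\tag{1}$$

Hence, if $q\le q_0<1$ and $1<F<1/q_0$, there is a constant $K=K(N,q_0,F)$ such that

$$P_i\le K\,i\,q^i\,F^{-(m-i)}\qquad(1\le i\le m).\tag{2}$$

**Proof.**
For a spurious example $y$, let $d(y)$ be the number of representatives it misses. Call $y$ *close* if it is linked to $s$ and $d(y)\le k$.

Suppose the first error occurs at step $i$ and selects $x$. Then $H_s$ consists of the $k$ remaining representatives and some close examples, and $x$ misses at least $d(x)$ members of $H_s$. If $d(x)>0$, then $H_s$ contains a representative, which can miss only close examples. Having maximal degree, $x$ misses no more members of $H_s$ than this representative does. Therefore:

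$$\text{for some close } x,\text{ there are at least } d(x)\text{ close examples, } x \text{ included.}\tag{$*$}$$

A given spurious example is linked to $s$ and misses exactly $d$ representatives with probability $w_d=\binom{m-1}{d}(1-q)^dq^{m-d}$. It is close with probability $u=w_0+\dots+w_k$. With $\lambda=m(1-q)/q$,

$$w_d\le \frac{q^m\lambda^d}{d!},\qquad \lambda u=\sum_{d=0}^{k}(d+1)\binom{m}{d+1}(1-q)^{d+1}q^{m-d-1}\le k+1,\tag{3}$$

because $d+1\le k+1$ and binomial probabilities sum to at most 1.

Distinct spurious examples have independent links to the representatives. Take a union bound over $x$ and, when $d(x)=j+1$, over $j$ further close examples. By (3),

$$Pr(*)\le N\Big(w_0+\sum_{j=0}^{k-1}w_{j+1}\binom{N-1}{j}u^j\Big)\le Nq^m(1+\lambda T),\qquad T=\sum_{j=0}^{k-1}\binom{N-1}{j}\frac{(k+1)^j}{(j+1)!}.$$

If $k=0$, then $T=0$. If $k\ge1$, then $T\ge1$ and $q(1+\lambda)\le m\le i(k+1)$, so

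$$Pr(*)\le N\,i\,(k+1)\,T\,q^{m-1},\tag{4}$$

and $T\le(k+2)^{N-1}$ by the binomial theorem.

Finally, Divide never errs when no spurious example is linked to $s$. The conditioning event thus has probability at least $(1-q)^N$, and $P_i\le Pr(*)/(1-q)^N$. This gives (1). For (2), take $K=N(1-q_0)^{-N}q_0^{-1}\max_{k\ge0}(k+2)^N(Fq_0)^k$, which is finite since $Fq_0<1$. ∎

The decay rate appearing in [4] is $F=\exp(2(1-q)^2)$. It is covered by (2) with $q_0=q$, since

$$\ln\frac1q=\int_0^{1-q}\frac{dt}{1-t}>\int_0^{1-q}4t\,dt=2(1-q)^2 .$$

### 3.2 Large training sets

When $q$ is small, the same count gives a much smaller constant.

**Proposition 2:** *Dependence on the number of spurious examples.*
In the link model with $q\le1/6$, for $1\le i\le m$,

$$P_i\le 15\,N\,e^{7Nq}\;i\,q^i\,2^{-(m-i)}.$$

**Proof.**
Note that $(1-q)^{-N}\le e^{1.2Nq}$, so the case $k=0$ follows from (1). For $k\ge1$, the inequalities $(k+1)^{j+1}/(j+1)!\le e^{k+1}$ and $2eq\le1$ give

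$$(k+1)\,T\,q^{k-1}\le 2e^2\,2^{-k}\sum_{j=0}^{k-1}\binom{N-1}{j}(2eq)^{k-1}\le 2e^2\,2^{-k}(1+2eq)^{N-1}.$$

Insert this in (4), divide by $(1-q)^N$, and use $2e^2<15$ and $2e+1.2<7$. ∎

### 3.3 Variants

*Exact identification.* Lowering $i$ only enlarges the event $(*)$. An error at any step therefore implies $(*)$ for $i=1$. So the bounds stated for $P_1$ also bound the probability that Divide returns anything other than the set of representatives.

*Unequal link probabilities.* Adding links between representatives and spurious examples preserves $(*)$. By the usual monotone coupling, both propositions remain true when these links are independent with probabilities at most $q$. The lower bound $(1-q)^N$ on the conditioning event is unaffected.

*History fixed in advance.* Suppose Divide is started from a set $S$ of $i$ representatives chosen before the links are drawn. Then the probability that its first selection is an error satisfies (1) and (2) without the factor $i$. To see this, call $y$ close when it is linked to all of $S$. Then $u=q^i$ and $w_d=\binom kd(1-q)^dq^{m-d}$. Both inequalities in (3) hold with $\lambda=k/q$, and now $q(1+\lambda)\le k+1$. The factor $i$ thus comes only from letting the degrees choose the earlier selections.

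## 4 Validation on artificial problems

This section checks that the form of (2) and the assumption on the links are needed. Ties are broken uniformly at random.

### 4.1 One spurious example

Let $N=1$, and let $x$ be the spurious example. With probability $(m-1)(1-q)q^{m-1}$, it is linked to $s$ and misses exactly one representative $a$. The other $m-2$ representatives in $H_s$ then miss nothing, so they are selected first. At step $i=m-1$ the candidates are $a$ and $x$, both of degree 0. Hence

$$P_i\ge \tfrac12(1-q)\,i\,q^i\qquad\text{for } i=m-1,$$

and the factor $i$ cannot be dropped from (2).

With probability $q^m$ all the examples are pairwise linked, so $P_1\ge q^m/m$. Hence (2) fails for $F>1/q$.

### 4.2 A large competing subconcept

Let the spurious examples be pairwise linked, as they are when they share a subconcept. Fix $m$ and $q$, and let $N\to\infty$. By the law of large numbers, at step 1 the spurious members of $H_s$ have degree $(q+o(1))N$, while the representatives have degree $(q^2+o(1))N$, with probability tending to 1. So $P_1\to1$ for every $m$, and $K$ must depend on $N$.

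This dependence is lost in [4], where the presence of $r$ spurious candidates is given the weight $q^r$ without counting the $\binom Nr$ ways to choose them.

### 4.3 Overlapping subconcepts

Let $N=1$, and suppose, outside the link model, that $x$ shares a second subconcept with every representative except $s$. With probability $q$ all the examples are pairwise linked, so $P_1\ge q/m$. Assuming only that $s$ lies in a single subconcept therefore does not give exponential decay.

## 5 Discussion and Perspectives

The closest work is [4], which contains the algorithm, the model, and the idea of comparing the degree of a spurious example with that of a representative. The present proof departs from it in two ways. First, it counts missing links and pairs each with a close example, so that the estimate $\lambda u\le k+1$ replaces the Hoeffding bound and the series. Second, the event $(*)$ makes no reference to which representatives were selected earlier. Later steps then need no separate argument, although the greedy rule biases the links of those representatives.

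The remaining ingredients are classical. The link model is a special case of the semirandom model of Feige and Kilian [5], and the use of degrees to find a planted clique goes back to Kučera [6]. Union bounds over outside vertices linked to a fixed part of a clique are standard; see for instance [7]. The identity in (3) is the one used to compute $E[1/(X+1)]$ for a binomial variable $X$; see [8] on such negative moments.

Two questions are left open: the best dependence of $K$ on $N$, and how much overlap between subconcepts Divide can tolerate.
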